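\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf
An energy proof of single-agent stability in limit-cycle-based
formation control with double-integrator dynamics
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the stability theorem of Wang, Xia, Sun, Fan
and Xie for their limit-cycle-based formation controller. The theorem
concerns one double-integrator agent and a static or moving target. It
states that the desired motion relative to the target is locally stable,
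and that resting on the target is unstable when the controller's exponent
$\sigma$ is zero. One change of the velocity variable turns the closed
loop into a damped particle in a potential well, and both assertions then
follow from the decrease of its energy. The proof uses no Jacobian and no
Routh--Hurwitz test, and it treats all angular velocities together. It
also gives an explicit region of attraction for the single agent, and
extends the instability to every $\sigma>-1$.
\end{abstract}

\section{Introduction}\label{se:introduction}

Surrounding a target by means of relative measurements is a basic task in
formation control \cite{OhPaAh15}. One way to carry it out is to make each
agent an oscillator whose limit cycle is the desired orbit, and to add a
coupling term that spaces the agents \cite{WaXi17}. Wang, Xia, Sun, Fan
and Xie \cite{WaXiSuFaXi18} designed such a controller for double
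integrators. They call the oscillator its \emph{converging part} and the
coupling its \emph{layout part}.

Their main result \cite[Theorem 1]{WaXiSuFaXi18} concerns the converging
part, that is, a single agent. The desired motion is locally stable for
every prescribed angular velocity $\Omega$, and the state of rest on the
target is unstable when an exponent $\sigma$ in the controller is zero.
The proof consists of three linearizations. The first, for $\Omega\neq0$,
leads to the Hurwitz test for a cubic. The second, for $\Omega=0$, is taken
at a point where the polar coordinates in use are singular. The third leads
to the Routh array of a quartic, with three cases for the sign of a pivot.
We know of no other proof. The limit-cycle design is developed further in
\cite{WaXiXi20}, whose text we have not been able to consult, so our
comparisons are with \cite{WaXiSuFaXi18}. A related controller for single
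integrators is analyzed with Lyapunov functions in \cite{WaLiXiSuXi19},
where the radial equation is of first order.

Our tool is the classical energy method of mechanics. Gyroscopic forces do
no work, so under full damping the potential alone decides stability. This
principle is due to Kelvin, Tait and Chetaev; see \cite{BlKrMaRa94}. Energy
combined with LaSalle's invariance principle \cite{La60} is standard for
second-order multi-agent systems \cite{Ol06,BaDjTo26}, and energies that
are minimal on a closed curve are used for orbital stabilization in
\cite{YiOrWuZh20}. None of these ideas is new here.

What we add is the observation that the controller of \cite{WaXiSuFaXi18}
has exactly this mechanical form, once the velocity of the desired rotation
is subtracted from the velocity of the agent. The desired motion is then
the bottom of a potential well, and so it is stable and attracting. For
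$\sigma>-1$ the region it attracts comes arbitrarily close to the state of
rest on the target, so the instability needs no separate computation.

Section \ref{se:problem} recalls the model and its equilibria. Section
\ref{se:mainresults} proves the theorem. It ends with a supplement, not
needed for the theorem, that recovers the spectral information in the
original proof. Section \ref{se:examples} evaluates the region of
attraction in three cases, and Section \ref{se:conclusions} closes the
paper.

\section{Problem formulation}\label{se:problem}

An agent at $\mathbf{p}\in\mathbb{R}^2$ and a target at
$\mathbf{p}_0\in\mathbb{R}^2$ obey $\ddot{\mathbf{p}}=\mathbf{u}$ and
$\ddot{\mathbf{p}}_0=\mathbf{a}_0$. Put
$\bar{\mathbf{p}}=\mathbf{p}-\mathbf{p}_0$ and $\rho=\|\bar{\mathbf{p}}\|$.
Fix a desired distance $R>0$, a desired angular velocity
$\Omega\in\mathbb{R}$, and constants $\mu>0$ and $\sigma\in\mathbb{R}$.
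When the number of agents is $N=1$, the layout part vanishes and the
control law of \cite{WaXiSuFaXi18} is
\begin{equation}\label{eq:control}
 \mathbf{u}=
 \begin{bmatrix}E&-\Omega\\ \Omega&E\end{bmatrix}\bar{\mathbf{p}}
 +\begin{bmatrix}-1&-1\\ 1&-1\end{bmatrix}\dot{\bar{\mathbf{p}}}
 +\mathbf{a}_0,
\end{equation}
where
\begin{equation}\label{eq:E}
 E=-\mu(\rho-R)\rho^{\sigma}-\Omega(\Omega-1).
\end{equation}
Regard $\bar{\mathbf{p}}$ as a complex number $z$. The closed loop becomes
\begin{equation}\label{eq:z}
 \ddot z=(E+\ii\Omega)z+(\ii-1)\dot z .
\end{equation}
It is smooth where $z\neq0$. For $\sigma>-1$ it extends continuously to
$z=0$, with $Ez=0$ there.

The polar variables of \cite{WaXiSuFaXi18} are defined by
$z=\rho\ee^{\ii\alpha}$ and $\dot z=v\ee^{\ii(\alpha+\beta)}$, where
$v=|\dot z|$ and $\beta$ is taken modulo $2\pi$. The equilibria in
question, numbered (22)--(24) in the arXiv version of that paper, are the
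following. For $\Omega\neq0$ the desired motion is
\begin{equation}\label{eq:Ia}
 \rho=R,\quad v=|\Omega|R,\quad
 \beta=\tfrac{\pi}{2}\operatorname{sgn}\Omega,\quad \dot\alpha=\Omega .
\end{equation}
For $\Omega=0$ it is
\begin{equation}\label{eq:Ib}
 \rho=R,\quad v=0,\quad \dot\alpha=0 .
\end{equation}
The state of rest on the target is
\begin{equation}\label{eq:II}
 \rho=0,\quad v=0 .
\end{equation}

\begin{definition}\label{def:stability}
Stability of (\ref{eq:Ia}) or (\ref{eq:Ib}) means Lyapunov stability in the
variables listed there, the phase $\alpha$ being free. Stability of
(\ref{eq:II}) means, as in \cite{WaXiSuFaXi18}, Lyapunov stability of the
point $(z,\dot z)=(0,0)$.
\end{definition}

\section{Main results}\label{se:mainresults}

We first put the closed loop in mechanical form, then locate the desired
motion in the new variables, and finally prove the theorem.

\subsection{Mechanical form of the closed loop}

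For $\rho>0$ define the velocity error in the agent's radial frame,
\begin{equation}\label{eq:q}
\begin{split}
 q&=\ee^{-\ii\alpha}(\dot z-\ii\Omega z)\\
  &=v\ee^{\ii\beta}-\ii\Omega\rho
   =\dot\rho+\ii\rho(\dot\alpha-\Omega),
\end{split}
\end{equation}
and the potential and the energy
\begin{equation}\label{eq:H}
 U(\rho)=\mu\int_R^\rho (s-R)s^{\sigma+1}\,ds,\quad
 H=\tfrac12|q|^2+U(\rho).
\end{equation}
Thus $H$ is the energy seen from a frame that rotates about the target at
rate $\Omega$, an analogue of Jacobi's integral.

\begin{lemma}\label{le:energy}
While $\rho>0$, every solution of (\ref{eq:z}) satisfies
\begin{equation}\label{eq:reduced}
 \dot\rho=\re q,\qquad \dot q=-U'(\rho)-q+\ii\omega q,
\end{equation}
where $\omega=1-2\Omega-(\im q)/\rho$ is real. Consequently
\begin{equation}\label{eq:decay}
 \dot H=-|q|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $y=\dot z-\ii\Omega z=q\ee^{\ii\alpha}$. By (\ref{eq:z}) and
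(\ref{eq:E}),
\begin{align*}
 \dot y&=(E+\ii\Omega)z+(\ii-1-\ii\Omega)(y+\ii\Omega z)\\
       &=(E+\Omega^2-\Omega)z+(\ii-1-\ii\Omega)y\\
       &=\big[-U'(\rho)+(\ii-1-\ii\Omega)q\big]\ee^{\ii\alpha}.
\end{align*}
Also $\dot y=(\dot q+\ii\dot\alpha q)\ee^{\ii\alpha}$, and (\ref{eq:q})
gives $\dot\rho=\re q$ and $\dot\alpha=\Omega+(\im q)/\rho$. This proves
(\ref{eq:reduced}). Since $\omega$ is real,
$\dot H=\re(\overline{q}\,\dot q)+U'(\rho)\re q=-|q|^2$.
\end{proof}

\subsection{Analysis of equilibrium}\label{se:equilibrium}

System (\ref{eq:reduced}) is smooth and autonomous on
$(0,\infty)\times\mathbb{C}$. Along a solution with $q\equiv0$ we have
$U'(\rho)=0$, that is, $\rho=R$. Hence the equilibrium $(R,0)$ is the only
solution with $q\equiv0$.

By (\ref{eq:q}), this point is (\ref{eq:Ia}) when $\Omega\neq0$ and
(\ref{eq:Ib}) when $\Omega=0$, and the notions of stability agree. Indeed,
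if $\Omega\neq0$, then $v\ee^{\ii\beta}=q+\ii\Omega\rho$ is nonzero at
$(R,0)$, so $(\rho,v,\beta)$ are smooth coordinates near that point, and
$\dot\alpha$ is a smooth function of them. If $\Omega=0$, then $v=|q|$ and
$|\dot\alpha|\leq|q|/\rho$. In both cases the deviation of the variables in
Definition \ref{def:stability} lies locally between two positive multiples
of $|\rho-R|+|q|$.

\subsection{Analysis of convergence}

The theorem relies on one standard result.

\begin{lemma}[{LaSalle \cite{La60}; Theorem 4.4 of \cite{Kh02}}]
\label{le:lasalle}
Let $K$ be a compact, positively invariant set of a smooth autonomous
system, and let $V$ be a $C^1$ function with $\dot V\leq0$ on $K$. Then
every solution starting in $K$ approaches the largest invariant subset of
$K\cap\{\dot V=0\}$.
\end{lemma}

By (\ref{eq:H}), $U$ decreases strictly on $(0,R]$, vanishes at $R$, and
increases strictly on $[R,\infty)$. The depth of this well is
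\[
 h_*=\min\{U(0^+),U(\infty)\}\in(0,\infty].
\]
The following statement contains \cite[Theorem 1]{WaXiSuFaXi18}.

\begin{theorem}\label{th:main}
Let $N=1$, $\mu,R>0$ and $\Omega,\sigma\in\mathbb{R}$.

i) The equilibrium (\ref{eq:Ia}) for $\Omega\neq0$, and the equilibrium
(\ref{eq:Ib}) for $\Omega=0$, is locally asymptotically stable. Every
solution that starts with $\rho>0$ and $H<h_*$ exists for all $t\geq0$,
never meets the target, and converges to this equilibrium.

ii) If $\sigma>-1$, and in particular if $\sigma=0$, the equilibrium
(\ref{eq:II}) is unstable.
\end{theorem}
\begin{proof}
i) For $0<h<h_*$, the sets $K_h=\{H\leq h\}$ are compact neighborhoods of
$(R,0)$ in $(0,\infty)\times\mathbb{C}$, and they shrink to $(R,0)$ as
$h\to0$. By (\ref{eq:decay}), a solution starting in $K_h$ stays there, and
so exists for all $t\geq0$. This proves stability. By Lemma
\ref{le:lasalle} the solution approaches the largest invariant subset of
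$K_h\cap\{q=0\}$, which is $\{(R,0)\}$ by Section \ref{se:equilibrium}.

ii) Here $U(\infty)=\infty$, so $h_*=U(0^+)$. For $0<\varepsilon<R$, the
initial state $(z,\dot z)=(\varepsilon,\ii\Omega\varepsilon)$ has $q=0$ and
$H=U(\varepsilon)<h_*$. By i), its solution satisfies $\rho(t)\to R$. These
initial states tend to $(0,0)$ as $\varepsilon\to0$, so $(0,0)$ is
unstable.
\end{proof}

The case $\Omega=0$ deserves a comment. In \cite{WaXiSuFaXi18} the equation
for $\dot\beta$ contains the term $(\rho/v)E\sin\beta$. This term is
unbounded near (\ref{eq:Ib}), so a linearization in $(\rho,v,\beta)$ at
that point needs further justification. System (\ref{eq:reduced}) has no
such singularity.

\subsection{A supplement on the linearizations}

The proof of the theorem is complete. The calculations in
\cite{WaXiSuFaXi18} also locate eigenvalues, which is more than their
theorem states. This information can be recovered in a few lines.

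\begin{proposition}\label{pro:linear}
Under the assumptions of Theorem \ref{th:main}, the equilibrium in part i)
is locally exponentially stable. If $\sigma=0$, the linearization at
(\ref{eq:II}) has two eigenvalues with positive real part and two with
negative real part.
\end{proposition}
\begin{proof}
With $r=\rho-R$ and $k=\mu R^{\sigma+1}>0$, the linearization of
(\ref{eq:reduced}) at $(R,0)$ is
\[
 \dot r=\re q,\qquad \dot q=-kr-q+\ii(1-2\Omega)q .
\]
Its energy $\frac12(|q|^2+kr^2)$ again has derivative $-|q|^2$, and
$q\equiv0$ forces $r\equiv0$. By Lemma \ref{le:lasalle} all its solutions
tend to zero, so its matrix is Hurwitz. An equilibrium of a smooth system
with Hurwitz linearization is locally exponentially stable
\cite[Corollary 4.3]{Kh02}.

For $\sigma=0$, the linearization of (\ref{eq:z}) at the origin is obtained
by replacing $E$ with $\mu R-\Omega(\Omega-1)$. It has the solution
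$z=\ee^{(s+\ii\Omega)t}$ exactly when
\[
 s^2+\big(1+\ii(2\Omega-1)\big)s-\mu R=0 .
\]
The roots satisfy $s_2=-\mu R\,\overline{s_1}/|s_1|^2$ and
$\re(s_1+s_2)=-1$, so their real parts are nonzero and of opposite signs.
The four eigenvalues of the real system are $s_1+\ii\Omega$,
$s_2+\ii\Omega$ and their conjugates.
\end{proof}

\section{Examples}\label{se:examples}

We evaluate the sufficient condition $H<h_*$ of Theorem \ref{th:main} for
three choices of the parameters, always with one agent.

In Example 1 we take $\mu=1$ and $\sigma=-1$, the values used in the
simulations of \cite{WaXiSuFaXi18}. Then $U=\frac12(\rho-R)^2$ and
$h_*=\frac12R^2$, so the condition describes the ball
\[
 (\rho-R)^2+|q|^2<R^2 .
\]
An agent at rest relative to the target has $|q|=|\Omega|\rho$. From such a
start it therefore converges whenever $0<\rho<2R/(1+\Omega^2)$.

In Example 2 we take $\sigma=0$. Then $h_*=\mu R^3/6$ and
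$U=h_*-\mu\rho^2(R/2-\rho/3)$, so the condition reads
\[
 |q|^2<\mu\rho^2\big(R-\tfrac23\rho\big).
\]

In Example 3 we take $-3\leq\sigma\leq-2$. The integral in (\ref{eq:H})
diverges both at $0$ and at $\infty$, so $h_*=\infty$. The agent then
converges to the desired motion from every initial state with $\rho>0$,
whatever its velocity.

\section{Conclusions}\label{se:conclusions}

In the variables $(\rho,q)$, the converging part of the controller of
\cite{WaXiSuFaXi18} consists of a potential force, a damping force and a
force that does no work. The identity $\dot H=-|q|^2$ then gives the
stability of the desired motion for all admissible parameters and, for
$\sigma>-1$, the instability of rest on the target. Like the original
theorem, these results concern a single agent. We make no claim about
several agents coupled through the layout part.

\end{document}
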